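# Trading Batches for Computation in Constrained Active Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of deciding which labels to query in constrained active regression. For a convex constraint set $\mathcal C$, Gajjar, Kumar, Makkar, Musco and Zhou showed that one batch of $\tilde O(N)$ labels gives a $(1+\varepsilon)$-approximate solution, where $N=d_{\rm eff}(\mathcal C)/\varepsilon$ is defined through the best ellipsoid enclosing $\mathcal C$. Their sampler needs that ellipsoid. We ask what can be done in polynomial time by a learner that is only able to optimize over $\mathcal C$. We show that with $r$ batches of queries, the worst-case label complexity is $\tilde\Theta(N^{1+1/r})$. Thus efficient non-adaptive sampling costs quadratically more labels, while about $\log N/\log\log N$ batches are necessary and sufficient to recover the original bound. Our algorithm never computes an ellipsoid. It compares the observed residuals with artificial ones and postpones the rows that it cannot yet estimate. The matching lower bound is unconditional for oracle access. For every fixed $r$, the same exponent is necessary for explicitly described sets, assuming injective one-way functions. For one batch, $\mathsf{NP}\ne\mathsf{RP}$ suffices.

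## 1 Introduction

In *active constrained linear regression*, a learner knows a matrix $A\in\mathbb R^{n\times d}$ and a set $\mathcal C\subseteq\mathbb R^d$, and pays for each entry it reads of an arbitrary vector $b\in\mathbb R^n$. It must return $\hat x\in\mathcal C$ with
$$
\mathcal L(\hat x)\le(1+\varepsilon)\,\mathrm{opt}_{\mathcal C},\qquad\text{where}\quad \mathcal L(x)=\|Ax-b\|_2^2,\quad \mathrm{opt}_{\mathcal C}=\min_{x\in\mathcal C}\mathcal L(x).
$$
We take $\mathcal C$ to be compact and convex, so that fitting the labels is a convex program.

**Existing work on active regression.** Without constraints, $\Theta(d/\varepsilon)$ labels are necessary and sufficient [2]. Gajjar et al. [1] obtain $\tilde O(d/\varepsilon)$ for every convex constraint by projecting an unconstrained fit. They then replace $d$ by an effective dimension $d_{\rm eff}(\mathcal C)$, which can be far smaller. For this they enclose $\mathcal C$ in an ellipsoid with shape matrix $Q$ and sample row $a_i$ in proportion to $a_i^\top(A^\top A+\lambda Q)^{-1}a_i$. All labels are requested in one batch.

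**Taking computation into account.** A semidefinite program finds the best $Q$ when the vertices of $\mathcal C$ are listed, and [1] leaves other representations open. The ellipsoid, however, is only a means of choosing labels. *We ask whether a learner that can merely fit over $\mathcal C$ can efficiently attain the ellipsoid's label bound, even when it cannot find the ellipsoid.* The answer depends on the number of batches, because labels can point to parts of $\mathcal C$ that computation alone would not find.

**Efficient sampling rules.** Sensitivities and generalized Christoffel functions [3, 4] measure the influence of one row at a time. We use them as our initial distribution. Katz-Samuels et al. [5] compute near-optimal designs for combinatorial bandits from a linear optimization oracle. Their noise is Gaussian with a known level, whereas our residual may be concentrated on an unknown set of rows.

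**Computation, samples and rounds.** Cryptographic gaps between efficient and unrestricted sample complexity are known in passive learning [6, 7, 8]. We borrow the use of codes and hard-core bits from that work. Hiding part of a convex body behind a ball is a standard device in oracle lower bounds; see [9]. Separations between levels of adaptivity, such as [10, 11], are usually information-theoretic. Ours is computational, since one batch attains $\tilde O(N)$ given unlimited time.

**Our proposed scores.** We score a row by how much it would increase the estimation error, given the residuals observed so far and a background of artificial residuals called *decoys*. The decoys guarantee that few rows score highly, and those rows are deferred to the next batch. Decoys are related to the artificial samples used in oracle-efficient online learning [12, 13]. Deferral is related to the fact that downweighting a few rows of a matrix makes uniform sampling effective [14].

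### 1.1 Our contributions

**An efficient algorithm for every number of batches.** Theorem 6 uses $r$ batches and $\tilde O(N^{1+1/r})$ labels, for any design and any convex set with a linear optimization oracle.

**A matching lower bound.** Theorem 7 shows that $T$ oracle calls and $r$ batches require $\Omega\big(r^{-2}N(N/\log T)^{1/r}\big)$ labels. The two bounds agree up to logarithmic factors, including when $r$ grows with $N$.

**Hardness without oracles.** Theorem 8 gives the same exponent, under standard assumptions, for explicit sets over which optimization takes polynomial time. Corollary 9 rules out efficiently finding an ellipsoid whose score mass is within a factor $d^{1/2-\gamma}$ of the best. For general representations, this answers the computational question of [1] negatively.

## 2 Preliminaries

**Notations.** For $U\subseteq[n]$, we obtain $y_U$ and $A_U$ by zeroing the entries or rows outside $U$. We write $w(U)=\sum_{i\in U}w_i$. The support function of a set $\mathcal K$ is $h_{\mathcal K}(u)=\max_{x\in\mathcal K}\langle u,x\rangle$. Inside an expectation, each $\pm$ is an independent uniform sign. Following [1], let
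$$
d_\lambda(A;Q)=\operatorname{tr}\big(A(A^\top A+\lambda Q)^{-1}A^\top\big),\qquad d_{\rm eff}(\mathcal C)=\inf d_\lambda(A;Q),
$$
where the infimum is over ellipsoids $\{x:(x-c)^\top Q(x-c)\le1\}$, $Q\succ0$, that contain $\mathcal C$.

**Batched query model.** The matrix $A$ has full column rank. The learner receives $\varepsilon\in(0,1/2)$ and positive numbers $\sigma,\Delta,D$ with $D\ge\varepsilon$. We set
$$
\lambda=\varepsilon\sigma^2/2,\qquad N=D/\varepsilon,\qquad \Lambda=n+N+1/\varepsilon+\Delta/\sigma .
$$
An instance is *valid* if
$$
\sigma^2/2\le\mathrm{opt}_{\mathcal C}\le\sigma^2,\qquad \operatorname{diam}(A\mathcal C)\le\Delta,\qquad d_{\rm eff}(\mathcal C)\le D .
$$
A constant-factor estimate of $\mathrm{opt}_{\mathcal C}$ is also assumed in [1], and $D$ serves to set the label budget.

An *$r$-batch algorithm* requests $r$ sets of labels, each chosen after seeing the previous ones. It must succeed with probability $0.9$ on every valid instance. Except in Section 4.2, it accesses $\mathcal C$ through an oracle that returns a maximizer of a given linear function. It is *efficient* if it uses $\operatorname{poly}(\Lambda)$ arithmetic operations and oracle calls. The notation $\tilde O$ hides powers of $\log\Lambda$.

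**Revisiting ellipsoid-regularized sampling.** Changing $\lambda$ by a constant factor changes $d_\lambda$ by at most that factor. Hence [1, Theorem 8] gives a one-batch algorithm with $\tilde O(N)$ labels if computation is unlimited. We use only the following consequence of the ellipsoid's existence.

**Definition 1.** A seminorm on $\mathbb R^n$ is *$\Gamma$-dominated* if there is $M\succeq0$ with $\operatorname{tr}M\le\Gamma^2$ and $\|z\|^2\le z^\top Mz$ for all $z$.

**Lemma 2.** *For a valid instance, $U\subseteq[n]$ and $\rho\ge\sqrt\lambda$, the seminorm*
$$
\|z\|_{U,\rho}=\max\{\langle z,A_Uv\rangle: v\in\mathcal C-\mathcal C,\ \|A_Uv\|_2\le\rho\}
$$
*is $\rho\sqrt{10D}$-dominated.*

*Proof.* Take an enclosing ellipsoid with $d_\lambda(A;Q)\le2D$, and let $H=A_U^\top A_U+\lambda Q$. Every $v$ in the maximum has $v^\top Hv\le\rho^2+4\lambda\le5\rho^2$. By Cauchy–Schwarz we may take $M=5\rho^2A_UH^{-1}A_U^\top$. Since $H\preceq A^\top A+\lambda Q$,
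$$
\operatorname{tr}(A_UH^{-1}A_U^\top)=d-\lambda\operatorname{tr}(QH^{-1})\le d_\lambda(A;Q).\qquad\square
$$

We abbreviate $\|\cdot\|_*=\|\cdot\|_{[n],\sqrt\lambda}$. Evaluating these seminorms is a convex program and requires no knowledge of $M$.

## 3 Sampling without the ellipsoid

The following informal example shows how a label can substitute for computation.

**Example 3 (A cube behind a ball).** Let $A=I_d$ with $d=k^2$, and let $S$ be a random set of $k$ coordinates. Let $\mathcal C$ be $\varepsilon/\sqrt k$ times the convex hull of the cube $[-1,1]^S$ and the Euclidean ball of radius $g=\log^2k$. Then $N=O(g^2k)$. A direction $u$ chosen without knowledge of $S$ almost always has $\|u_S\|_1<g\|u\|_2$, so the oracle shows only the ball. If $b$ is supported on $S$, one batch needs order $k^2$ labels to see a constant fraction of its support. Yet $O(g^2k)$ uniform queries find more than $g^2$ points of $S$, and their indicator vector exposes the cube. $\lozenge$

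### 3.1 Decoy scores

Suppose we want to estimate a vector $y$ with $\|y\|_2\le\nu$ in a $\Gamma$-dominated seminorm. We see its entries at rows drawn from a given distribution $\mu$, whose support $V$ contains that of $y$. Sampling in proportion to $M_{ii}$ would give error $\Gamma\nu/\sqrt m$ from $m$ draws. We show that *any* $\mu$ gives a comparable guarantee if we may defer a set of small $\mu$-mass.

Rescale so that $\Gamma=\nu=1$, and put $\phi_i=e_i/\sqrt{\mu_i}$ and $z_i=y_ie_i/\mu_i$. Fix integers $B,k\ge1$, and let
$$
m=4^k,\qquad \theta=(k+1)\sqrt{B/m}.
$$
For each $\tau\in\{1,2,4,\dots,2^k\}$, draw $Bm/\tau^2$ independent decoys $\pm\tau\phi_i$ with $i\sim\mu$. Let $\xi$ be the sum of all the decoys. They cost no labels.

**Definition 4 (Decoy score).** For a list $J$ of vectors, let
$$
\Psi(J)=\mathbb E\Big\|\xi+\sum_{z\in J}\pm z\Big\|,\qquad g_J(i,t)=\Psi(J,t\phi_i)-\Psi(J),
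$$
where $(J,t\phi_i)$ is $J$ with $t\phi_i$ appended. The score of a row $i\in V$ is
$$
\operatorname{sc}_J(i)=\frac{\|\phi_i\|^2}{B}+\frac1\theta\sum_{\tau}\frac{g_J(i,\tau)}{\tau^2}.
$$

A *scan* of rows $i_1,\dots,i_m$ starts with $J$ empty. Step $a$ does the following.

- Estimate all the scores to within $1/2$ by Monte Carlo, with total failure probability at most $m^{-2}$.
- *Flag* the rows whose estimate exceeds $3/2$. If these have $\mu$-mass above $2/B$, flag none.
- Append $z_{i_a}$ to $J$ unless $i_a$ is flagged at this step.

The flags at step $a$ depend only on $i_1,\dots,i_{a-1}$ and on internal coins.

> **Algorithm 1: Estimation with deferral**
>
> 1. Run $L=\lceil8\ln(nm)\rceil$ scans, each on $m$ fresh draws from $\mu$.
> 2. Let $R$ be the set of rows flagged in more than a quarter of the $Lm$ steps.
> 3. Draw $m'=Lm+1$ fresh rows $j_1,\dots,j_{m'}$ from $\mu$.
> 4. Return $R$ and $\hat y=\frac1{m'}\sum_{c:\,j_c\notin R}z_{j_c}$, in the original scale.

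**Lemma 5.** *Algorithm 1 reads $y$ at $2Lm+1$ independent draws from $\mu$. Its output always has $\mu(R)\le8/B$, and*
$$
\mathbb E\|\hat y-y_{V\setminus R}\|\le100\,\theta\,\Gamma\nu .
$$

### 3.2 Constrained regression in $r$ batches

Set
$$
p=\lceil\log_2(1+\Delta/\sigma)\rceil,\qquad \sigma_j=2^{p+2-j}\sigma,\qquad \beta=(1536N)^{1/r},\qquad \eta=\frac1{300r\sqrt N}.
$$
We run Algorithm 1 with $B=\lceil8\beta(p+1)\rceil$, with $\Gamma$ from Lemma 2, and with the least $k$ for which $\theta\le\eta/(1000r(p+1))$.

> **Algorithm 2: Regression in $r$ batches**
>
> 1. Compute weights $w_i$ with $D/n\le w_i-\|e_i\|_*^2/\lambda\le2D/n$. Set $V_0=[n]$.
> 2. For $t=1,\dots,r$, do the following. If $V_{t-1}$ is empty, simply set $V_t=\emptyset$.
>    - Let $\mu$ be proportional to $w$ on $V_{t-1}$. In one batch, query enough independent draws for $p+1$ runs of Algorithm 1. Set $U_0=V_{t-1}$ and take any $x_0\in\mathcal C$.
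>    - For $j=0,\dots,p$, run Algorithm 1 on $y^j=(b-Ax_j)_{U_j}$ with $\nu=\sigma_j$. Use $\|\cdot\|_{U_j,2\sigma_j}$ if $j<p$, and $\|\cdot\|_*$ if $j=p$. From its output $(R,\hat y^j)$, set $U_{j+1}=U_j\setminus R$. If $j<p$, let $x_{j+1}$ solve the following to within $\sigma_j^2/16$:
> $$\min\big\{\|A_{U_{j+1}}(x-x_j)-\hat y^j\|_2^2:\ x\in\mathcal C,\ \|A_{U_j}(x-x_j)\|_2\le2\sigma_j\big\}.\tag{1}$$
>    - Define $\hat b=Ax_p+\hat y^p$ on the rows $U_{p+1}$. Set $V_t=V_{t-1}\setminus U_{p+1}$.
> 3. Let $W=[n]\setminus V_r$. Return $\hat x\in\mathcal C$ minimizing $\|(Ax-\hat b)_W\|_2^2$ to within $\lambda/4$.

**Theorem 6.** *For every $r\ge1$, Algorithm 2 uses $r$ batches, $\operatorname{poly}(\Lambda,r)$ operations and oracle calls, and at most*
$$
N^{1+1/r}\,(r\log\Lambda)^{O(1)}
$$
*labels. On every valid instance, $\mathcal L(\hat x)\le(1+\varepsilon)\mathrm{opt}_{\mathcal C}$ with probability at least $0.9$.*

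**Proof sketch.** Within a batch, the first $p$ runs reduce the residual on the surviving rows to $O(\sigma)$, and the last run estimates that residual accurately. The deferred rows carry at most a $1/\beta$ fraction of the weight. After $r$ batches their weight is $O(\varepsilon)$, and convexity lets us discard them. Appendix A has the details.

## 4 Lower bounds

We prove lower bounds for two ways of presenting the constraint:

1. For oracle access, the bound is unconditional and allows $r$ to grow.
2. For explicit descriptions, it holds for fixed $r$ under complexity assumptions.

Both constructions have $A=I_d$ and hide a cube on a set $S$ of coordinates. The labels on $S$ are random signs, and a successful learner must read a constant fraction of them. Both hide $S$ behind $r$ layers, of which a batch can remove only one. The proofs are in Appendix B.

### 4.1 Lower bound for oracle access

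**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\in(0,1/2)$, $r\ge1$, $T\ge2$ and $N\ge C^r\log T$. Suppose an $r$-batch algorithm makes at most $T$ oracle calls and queries at most*
$$
\frac{c}{r^2}\,N\Big(\frac N{\log T}\Big)^{1/r}
$$
*labels. Then it succeeds with probability less than $1/2$ on some valid instance with $n=d\le N^2$, $\sigma=\Delta=1$ and $D=\varepsilon N$. This remains true if the oracle also computes Euclidean projections onto $\mathcal C$.*

For fixed $\varepsilon$, an efficient algorithm has $\log T=O(\log N)$ on these instances. Using $\tilde O(N)$ labels therefore requires $\Omega(\log N/\log\log N)$ batches. By Theorem 6, this order suffices.

### 4.2 Lower bound for explicit constraints

A family of convex sets is *explicit* if its members in $\mathbb R^d$ have descriptions of length $\operatorname{poly}(d)$, from which one polynomial-time algorithm solves linear optimization to any requested number of bits. The learner now receives the description and runs in polynomial time in the bit model.

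**Theorem 8.** *Fix a rational $\varepsilon\in(0,1/2)$, an integer $r\ge1$, and $\gamma>0$. Assume either of the following:*

*(a) $r=1$ and $\mathsf{NP}\ne\mathsf{RP}$;*

*(b) there is an injective one-way function secure against polynomial-size circuits.*

*Then there is an explicit family for which no efficient $r$-batch algorithm solves all valid instances with $O(N^{1+1/r-\gamma})$ labels.*

**Corollary 9.** *For every $\gamma>0$ there is an explicit family with the following property. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds, for every member $\mathcal C$, an enclosing ellipsoid with $d_\lambda(I_d;Q)\le d^{1/2-\gamma}d_{\rm eff}(\mathcal C)$.*

## 5 Conclusion and future work

The effective dimension of [1] controls the label complexity of efficient learners even when its ellipsoid cannot be found. The price is a factor of $N^{1/r}$ with $r$ batches, up to logarithms, and this price is unavoidable in the worst case.

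Several questions remain. First, our hard sets are artificial, and familiar representations may admit efficient one-batch sampling. Second, the algorithm has large polynomial overheads and we have not implemented it. Its label bound also depends on $\log n$ and $\log(\Delta/\sigma)$, unlike that of [1]. Finally, we do not know the corresponding trade-off for nonconvex sets given by a least-squares oracle.

## References

[1] A. Gajjar, S. Kumar, A. Makkar, C. Musco, Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.

[2] X. Chen, E. Price. Active regression via linear-sample sparsification. COLT, 2019.

[3] M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.

[4] B. Adcock, J. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. NeurIPS, 2023.

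[5] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.

[6] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.

[7] R. Servedio. Computational sample complexity and attribute-efficient learning. J. Comput. Syst. Sci., 2000.

[8] S. Shalev-Shwartz, O. Shamir, E. Tromer. Using more data to speed-up training time. AISTATS, 2012.

[9] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.

[10] N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

[11] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

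[12] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NIPS, 2012.

[13] N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for smoothed adversaries. NeurIPS, 2022.

[14] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.

[16] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[17] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. IEEE Trans. Inf. Theory, 1999.

[18] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.

[19] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

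## A Proofs for sampling without the ellipsoid

We use Hoeffding's inequality for U-statistics [15, Section 5]. Let $F$ be the average of a $[0,1]$-valued function of $m$ arguments over all ordered $m$-tuples of distinct positions in an i.i.d. sample of size $Lm$. Then
$$
\mathbb P(F\ge\mathbb EF+t)\le e^{-2Lt^2}.\tag{2}
$$

Write $\operatorname{Rad}(J)=\mathbb E\|\sum_{z\in J}\pm z\|$, with the expectation over the signs only. For fixed vectors $v_c$, the map $a\mapsto\operatorname{Rad}((a_cv_c)_c)$ is a seminorm that is even in each coordinate. It is therefore nondecreasing in each $|a_c|$.

### A.1 Proof of Lemma 5

Recall that $\Gamma=\nu=1$. Write $z_i=t_i\phi_i$, where $t_i=y_i/\sqrt{\mu_i}$. For $i\sim\mu$ we have $\mathbb Et_i^2\le1$ and $\mathbb E\,\phi_i^\top M\phi_i\le1$. Hence $\mathbb E\|\phi_i\|^2\le1$ and $\mathbb E\|z_i\|\le1$. Expanding the quadratic form of $M$ also shows that, for independent $i_c\sim\mu$ and fixed numbers $\tau_c$,
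$$
\mathbb E\Big\|\sum_c\pm\tau_c\phi_{i_c}\Big\|\le\Big(\sum_c\tau_c^2\Big)^{1/2}.\tag{3}
$$
In particular, $\Psi(\emptyset)\le\sqrt{(k+1)Bm}\le\theta m$.

**Few rows have large scores.** Fix $J$ and $\tau$. Let $X_1,\dots,X_j$ be the $j=Bm/\tau^2$ decoys of magnitude $\tau$, and let $X_{j+1}$ be one more. Let $Z$ be the sum of the other decoys and the signed members of $J$. Choose a subgradient $u$ of the seminorm at $Z+X_1+\dots+X_{j+1}$, as a function of that sum. Then $\langle u,z\rangle\le\|z\|$ for every $z$. By convexity, exchangeability and (3),
$$
\mathbb E_{i\sim\mu}\,g_J(i,\tau)\le\mathbb E\langle u,X_{j+1}\rangle
=\frac{\mathbb E\langle u,X_1+\dots+X_{j+1}\rangle}{j+1}
\le\frac{\tau}{\sqrt{j+1}}\le\frac{\tau^2}{\sqrt{Bm}}.
$$
Summing over the $k+1$ magnitudes gives
$$
\mathbb E_{i\sim\mu}\operatorname{sc}_J(i)\le2/B\qquad\text{for every list }J.
$$
When a step's estimates are accurate, the rows with estimate above $3/2$ have score above $1$. Their mass is then at most $2/B$, so they are all flagged. Every unflagged row therefore has score at most $2$.

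**A scan keeps a list with small Rademacher average.** We claim that $\operatorname{sc}_J(i)\le2$ implies
$$
g_J(i,t)\le2\theta(1+4t^2)\qquad\text{for all }t\in\mathbb R.\tag{4}
$$
The function $g_J(i,\cdot)$ is even, convex and zero at the origin, so it is nonnegative and nondecreasing in $|t|$. If $|t|\le\sqrt m$, let $\tau$ be the least magnitude with $\tau\ge|t|$. Then $g_J(i,t)\le2\theta\tau^2$ and $\tau^2\le1+4t^2$. If $|t|>\sqrt m$, then $g_J(i,t)\le|t|\|\phi_i\|\le t^2\sqrt{2B/m}$. This proves (4).

Let $J$ be the final list of a scan. Jensen's inequality gives $\operatorname{Rad}(J)\le\Psi(J)$. If all the estimates were accurate, telescoping (4) gives
$$
\Psi(J)\le\theta m+2\theta\sum_{a=1}^m(1+4t_{i_a}^2).
$$
Given the scanned rows, some estimate fails with probability at most $1/m$. In that case we use $\operatorname{Rad}(J)\le\sum_a\|z_{i_a}\|$. For i.i.d. rows from $\mu$, it follows that
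$$
\mathbb E\operatorname{Rad}(J)\le11\theta m+1\le12\theta m.\tag{5}
$$

**From scans to a fresh sample.** A scan rejects rows adaptively, so (5) does not directly control a sample filtered by a fixed set. We bridge this gap by fractionally covering the fresh sample with scans.

Let $f_i(i_1,\dots,i_m)$ be the fraction of steps at which row $i$ is flagged when $i_1,\dots,i_m$ are scanned, averaged over the internal coins. Let $V^+$ be the deterministic set of rows with $\mathbb Ef_i\le1/2$ under i.i.d. draws. Hoeffding's inequality over the $L$ scans gives
$$
\mathbb P(V\setminus R\not\subseteq V^+)\le ne^{-L/8}.\tag{6}
$$

For the analysis only, scan a uniformly random ordered $m$-tuple of distinct positions of the fresh sample $j_1,\dots,j_{m'}$. Let $\chi_c$ be the probability, given the sample, that position $c$ is selected and kept. The scanned rows are unconditionally i.i.d., so Jensen's inequality and (5) give
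$$
\mathbb E\operatorname{Rad}\big((\chi_cz_{j_c})_c\big)\le12\theta m.\tag{7}
$$

Position $c$ is selected at step $a$ with probability $1/m'$. Given this, the earlier positions form a uniform tuple avoiding $c$. Summing over $a$ gives
$$
\chi_c=\frac m{m'}(1-F_c),
$$
where $F_c$ is the average of $f_{j_c}$ over all ordered $m$-tuples of distinct positions other than $c$. Given $j_c$, this is a U-statistic of $Lm$ independent draws. If $j_c\in V^+$, then (2) gives $\mathbb P(F_c>3/4\mid j_c)\le e^{-L/8}$. Moreover,
$$
\mathbf 1\{j_c\in V^+\}\le\frac{4m'}m\chi_c+\mathbf 1\{j_c\in V^+,\ F_c>3/4\}.
$$
Monotonicity of $\operatorname{Rad}$, the triangle inequality and (7) now yield
$$
\mathbb E\operatorname{Rad}(z_{j_c}:j_c\in V^+)\le m'\big(48\theta+e^{-L/8}\big).\tag{8}
$$

**The estimation error.** The fresh sample is independent of $R$, and $\mathbb E[\hat y\mid R]=y_{V\setminus R}$. Symmetrization gives
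$$
\mathbb E\big[\|\hat y-y_{V\setminus R}\|\ \big|\ R\big]\le\frac2{m'}\,\mathbb E\big[\operatorname{Rad}(z_{j_c}:j_c\notin R)\ \big|\ R\big].
$$
The right side is always at most $2$, and (8) bounds it whenever $V\setminus R\subseteq V^+$. By (6), the expected error is at most
$$
96\theta+2(n+1)e^{-L/8}\le96\theta+4/m\le100\theta.
$$
Finally, each step flags mass at most $2/B$, so Markov's inequality gives $\mu(R)\le8/B$. $\square$

### A.2 Proof of Theorem 6

Let $x^\star$ be an optimizer. Each run of Algorithm 1 uses its own draws, which are independent of its input given $\mu$. If its input satisfies $\|y^j\|_2\le\sigma_j$, Lemma 5 and Markov's inequality bound its error by $\eta\Gamma\sigma_j$, except with probability $1/(10r(p+1))$. So with probability at least $0.9$, every run with such an input meets this bound. We work on that event.

**The residual contracts.** Fix a batch. We show by induction that $\|y^j\|_2\le\sigma_j$. For $j=0$ this follows from $\|b-Ax_0\|_2\le\sigma+\Delta$.

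Suppose it holds for some $j<p$. The error $\zeta=\hat y^j-y^j_{U_{j+1}}$ is supported on $U_{j+1}$ and satisfies
$$
\|\zeta\|_{U_j,2\sigma_j}\le2\eta\sqrt{10D}\,\sigma_j^2\le\sigma_j^2/32.
$$
The point $x^\star$ is feasible in (1), because $\|A_{U_j}(x^\star-x_j)\|_2\le\sigma+\sigma_j$. Up to an additive constant, the objective of (1) equals
$$
\|(Ax-b)_{U_{j+1}}\|_2^2-2\langle\zeta,A_{U_j}(x-x_j)\rangle.
$$
The second term has absolute value at most $\sigma_j^2/16$ on the feasible set. Comparing $x_{j+1}$ with $x^\star$ and using $\sigma_j\ge8\sigma$, we get
$$
\|y^{j+1}\|_2^2\le\sigma^2+\sigma_j^2/8+\sigma_j^2/16\le\sigma_j^2/4=\sigma_{j+1}^2.
$$

**The imputed labels are accurate.** The last run of a batch has $\Gamma=\sqrt{10\lambda D}$ and $\nu=4\sigma$. Its error in $\|\cdot\|_*$ is therefore at most $4\eta\lambda\sqrt{20N}\le\lambda/(16r)$. Summing over the batches gives
$$
\|(\hat b-b)_W\|_*\le\lambda/16.\tag{9}
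$$

**The deferred rows are negligible.** Lemma 2 gives $\sum_i\|e_i\|_*^2\le10\lambda D$, so $w([n])\le12D$. Each batch defers $\mu$-mass at most $8(p+1)/B\le1/\beta$. Hence
$$
w(V_r)\le12D/\beta^r=\varepsilon/128=\lambda/(64\sigma^2).\tag{10}
$$

Put $v=A(\hat x-x^\star)$ and $u=Ax^\star-b$. The excess loss is $G=\|v\|_2^2+2\langle v,u\rangle$. Since $\mathcal C$ is convex, $\langle v,u\rangle\ge0$, and so $\|v\|_2^2\le G$.

Suppose $G>\lambda$. Then $v\sqrt{\lambda/G}$ lies in $A(\mathcal C-\mathcal C)$ and has norm at most $\sqrt\lambda$. Thus
$$
|\langle z,v\rangle|\le\|z\|_*\sqrt{G/\lambda}\qquad\text{for all }z.\tag{11}
$$
Taking $z=e_i$ gives $\|v_{V_r}\|_2^2\le w(V_r)G$. Comparing $\hat x$ with $x^\star$ in the final fit gives
$$
\|v_W\|_2^2+2\langle v_W,u\rangle\le2\langle v,(\hat b-b)_W\rangle+\lambda/4.
$$
Adding the rows of $V_r$ and using (9), (10) and (11),
$$
G\le w(V_r)G+2\sigma\sqrt{w(V_r)G}+\frac{\sqrt{\lambda G}}8+\frac\lambda4
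\le\Big(\frac1{256}+\frac14+\frac18+\frac14\Big)G.
$$
This is a contradiction. Hence $G\le\lambda\le\varepsilon\,\mathrm{opt}_{\mathcal C}$.

**Resources.** The choice of $k$ gives $m\le\beta N(r\log\Lambda)^{O(1)}$, and the algorithm reads at most $r(p+1)(2Lm+1)$ labels.

Every $\mu_i$ on the support is at least $1/(12n)$. After rescaling, all Monte Carlo variables are therefore polynomially bounded. So polynomially many seminorm evaluations, each of inverse-polynomial accuracy, suffice for the scores.

Each evaluation and each fit is a convex program in $Ax$ or $A(x-x')$, with $x,x'\in\mathcal C$. Its domain has diameter at most $2\Delta$, and its objective has a known Lipschitz constant. A ball constraint can be replaced by a penalty equal to that constant times the violation, because shrinking toward the center of the ball restores feasibility. Smoothed conditional gradient methods solve these programs to the required accuracy with polynomially many linear optimization calls [16]. $\square$

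## B Proofs for lower bounds

We stop an algorithm when it would exceed its budgets, so its behavior is also defined on invalid inputs. Both constructions use the following lemma.

**Lemma 10 (Hidden cube).** *Let $\mathcal K$ be a compact convex subset of the unit ball of $\mathbb R^d$. Suppose that:*

- *$h_{\mathcal K}(u)^2\le u^\top Mu$ for all $u$, where $M\succ0$ and $\operatorname{tr}M\le N/2$;*
- *$\mathcal K$ contains $s/\sqrt{|S|}$ for every sign vector $s$ with support $S$.*

*Let $A=I_d$, $\mathcal C=\varepsilon\mathcal K$ and $b=\alpha s$, where $\alpha\sqrt{|S|}-\varepsilon\in[1/\sqrt2,1]$. This instance is valid with $\sigma=\Delta=1$ and $D=\varepsilon N$. For uniformly random $s$, the probability that an algorithm both succeeds and queries at most $|S|/16$ rows of $S$ is at most $16/|S|$.*

*Proof.* We have $\mathrm{opt}_{\mathcal C}=(\|b\|_2-\varepsilon)^2\in[1/2,1]$. The ellipsoid with $Q=(\varepsilon^2M)^{-1}$ contains $\mathcal C$, and $d_\lambda(I_d;Q)\le\operatorname{tr}((\lambda Q)^{-1})=2\varepsilon\operatorname{tr}M\le D$. So the instance is valid.

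If $\langle s,\hat x\rangle/\sqrt{|S|}\le\varepsilon/2$, then
$$
\|\hat x-b\|_2\ge\sqrt{\mathrm{opt}_{\mathcal C}}+\varepsilon/2\ge(1+\varepsilon/2)\sqrt{\mathrm{opt}_{\mathcal C}},
$$
and the algorithm fails. A feasible output has $\|\hat x\|_2\le\varepsilon$, so $|S|/16$ queried rows contribute at most $\varepsilon/4$ to this normalized inner product. Given the transcript, the other signs are independent and uniform. Their contribution has mean zero and variance at most $\varepsilon^2/|S|$. Chebyshev's inequality finishes the proof. $\square$

### B.1 Proof of Theorem 7

We use the following Chernoff bound. A sum of independent $[0,1]$-valued variables with mean at most $a$ exceeds $(1+\delta)a$ with probability at most $e^{-\delta^2a/3}$, for $0<\delta\le1$.

**Construction.** For a large absolute constant $C_0$, set
$$
\eta=\frac1{16r},\quad \kappa=C_0r^4\log(2rT),\quad \beta=\Big(\frac N{32r\kappa}\Big)^{1/r},\quad j_\ell=\kappa\beta^\ell,\quad d=\lceil2\kappa\beta^{2r}\rceil.
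$$
There is an absolute constant $C_1$ with $32r\kappa\le C_1^r\log T$. Taking $C=4C_1$ ensures $\beta\ge(N/\log T)^{1/r}/C_1\ge4$. Also $d\le N^2$. It suffices to treat the label budget
$$
m=\eta\beta j_r/4=N\beta/(2048r^2).
$$

Let $S_0=[d]$. For $\ell=1,\dots,r$, form $S_\ell$ by keeping each element of $S_{\ell-1}$ independently with probability $1/\beta$. Define
$$
K_\ell=\{x:\operatorname{supp}x\subseteq S_\ell,\ \|x\|_\infty\le1,\ \|x\|_2^2\le j_\ell\},\qquad
\mathcal K=j_r^{-1/2}\operatorname{conv}\bigcup_{\ell=0}^r(1+4\eta)^{r-\ell}K_\ell.
$$
Write $h_\ell=h_{K_\ell}$. Take $\mathcal C=\varepsilon\mathcal K$ and $b=\alpha s$, where $s$ is a uniform sign vector on $S_r$ and $\alpha=(0.9+\varepsilon)(d\beta^{-r})^{-1/2}$. The oracle answers from the lowest layer $\ell$ that attains the maximum, by a rule depending only on $S_\ell$ and the query.

**Validity.** With probability at least $0.99$, every $|S_\ell|$ is within 5% of its mean $d\beta^{-\ell}$. We check the hypotheses of Lemma 10, with $S=S_r$, on this event.

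The condition on $\alpha$ holds. Since $|S_r|\ge j_r$, the set $\mathcal K$ contains the required cube. It lies in the unit ball because $1+4\eta\le\sqrt\beta$. Since $(1+4\eta)^{2r}\le2$, we may take $M=(2/j_r)\sum_\ell j_\ell I_{S_\ell}$, where $I_{S_\ell}$ is the coordinate projection. Finally, $j_\ell|S_\ell|\le4j_r^2$, so $\operatorname{tr}M\le8(r+1)j_r\le N/2$.

**An ideal experiment.** We now return to the unconditioned distribution. *Phase $t$* is the period after $t$ batches have been answered and before any further labels arrive. In the ideal experiment, oracle calls in phase $t$ are answered using only layers $0,\dots,t$. A row is *found* once it has been queried and its label is nonzero.

Let $\mathcal H_t$ consist of the algorithm's coins, the sets $S_0,\dots,S_t$, and the first $t$ batches with their labels. It determines all calls in phase $t$, as well as batch $t+1$. Given the coins, fixing $\mathcal H_t$ imposes a separate condition on each row. Learning that a row is outside $S_r$ can only lower its probability of lying in $S_\ell$. Therefore:

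$(\ast)$ Given $\mathcal H_t$, for each $\ell>t$, the unfound rows of $S_t$ lie in $S_\ell$ independently, each with probability at most $\beta^{t-\ell}$.

By $(\ast)$, batch $t+1$ finds at most $m\beta^{t-r}=\eta j_{t+1}/4$ new rows in conditional expectation. It finds more than twice that number with probability at most $e^{-\eta\kappa/12}$. Summing a geometric series shows that, except with probability $re^{-\eta\kappa/12}$,
$$
\text{for every }t\le r,\text{ at most }\eta j_t\text{ rows have been found by phase }t.\tag{12}
$$

**Deeper layers stay hidden.** Fix $\mathcal H_t$ with at most $\eta j_t$ found rows, a direction $u$ determined by $\mathcal H_t$, and $\ell>t$. We claim that
$$
h_\ell(u)\le(1+4\eta)h_t(u)\tag{13}
$$
except with conditional probability $2e^{-\eta^4\kappa/3}$.

We may assume that $u$ is supported on $S_t$. Write $j=j_t$ and $B=\beta^{\ell-t}$. If $u$ has at most $j$ nonzero entries, then $h_t(u)=\|u\|_1\ge h_\ell(u)$. Otherwise, rescale $u$ so that the vector $x$ obtained by clipping its entries to $[-1,1]$ has $\|x\|_2^2=j$. Then
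$$
h_t(u)\ge\langle u,x\rangle=\|u-x\|_1+j,\qquad h_\ell(u)\le\|u-x\|_1+h_\ell(x).
$$
It remains to show that $h_\ell(x)\le(1+4\eta)j$. We split $x$ into three parts and apply $h_\ell(z)\le\min\{\|z_{S_\ell}\|_1,\sqrt{Bj}\,\|z_{S_\ell}\|_2\}$ to each.

- The found rows contribute at most $\eta j$.
- The unfound rows with $|x_i|>1/(\eta B)$ have total $\ell_1$ mass at most $\eta Bj$. By $(\ast)$, their mass inside $S_\ell$ has mean at most $\eta j$. It exceeds $2\eta j$ with probability at most $e^{-\eta j/3}$.
- For the remaining rows, the sum of $x_i^2$ inside $S_\ell$ has mean at most $j/B$ and terms at most $(\eta B)^{-2}$. It exceeds $(1+\eta)j/B$ with probability at most $e^{-\eta^4Bj/3}$. Otherwise these rows contribute at most $(1+\eta)j$.

Adding the three contributions proves the claim.

**Comparing the experiments.** If (13) holds for every $\ell>t$, the real and ideal sets have the same support value at $u$, and the two oracles give the same answer. For a projection query $z$, apply (13) to $u=z-z'$, where $z'$ is the projection onto the ideal set. Equality of the support values at $u$ gives $\langle z-z',x-z'\rangle\le0$ for all $x\in\mathcal C$. So $z'$ is also the projection onto $\mathcal C$.

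Thus, except with probability
$$
re^{-\eta\kappa/12}+2rTe^{-\eta^4\kappa/3}\le0.01,
$$
the real and ideal experiments coincide and (12) holds. On the validity event, the algorithm has then queried at most $\eta j_r\le|S_r|/16$ rows of $S_r$. By Lemma 10, the probability that the validity event occurs and the algorithm succeeds is at most $0.01+16/j_r\le0.1$. The validity event has probability at least $0.99$, so some valid instance has success probability below $1/2$. $\square$

### B.2 Proofs of Theorem 8 and Corollary 9

We use three published results.

- **Weighted list decoding [17].** Given nonnegative integer weights $(w_{xy})$ on $\mathbb F_q^2$, one can list all polynomials $P$ of degree at most $\kappa$ with $\sum_xw_{x,P(x)}>\sqrt\kappa\,\|w\|_2$, in time polynomial in $q$ and $\|w\|_1$.
- **Unique satisfiability [18].** If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with constant probability, then $\mathsf{NP}=\mathsf{RP}$.
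- **Hard-core bits [19].** Let $f$ be one-way, let $w\in\mathbb F_2^\kappa$ be uniform, and let $E$ be a uniform linear map to $O(\log\kappa)$ bits. Then $(f(w),E,Ew)$ is computationally indistinguishable from the same triple with $Ew$ replaced by independent uniform bits.

**Construction.** Let $\kappa$ be a large integer, and let $q$ be the least power of four above $\kappa^a$. Here $a\ge2$ is a sufficiently large constant depending on $r$ and $\gamma$. Rows are indexed by tuples $(x_1,y_1,\dots,x_r,y_r)\in\mathbb F_q^{2r}$, so $d=q^{2r}$.

Consider the tree of strings over $\mathbb F_q$ of length at most $r$. Each internal node $v$ holds a polynomial $P_v$ of degree at most $\kappa$. The *address* of a leaf $x_1\cdots x_r$ is the row with these $x$-coordinates and with $y_t=P_{x_1\cdots x_{t-1}}(x_t)$ for every $t$. Let $S$ be the set of the $q^r$ addresses.

A node $v$ at depth $t$ carries a norm $h_v$ on $\mathbb R^{q^{2(r-t)}}$. At a leaf it is the absolute value. At an internal node, split $u$ into $q^2$ blocks $u_{xy}$ and define
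$$
\omega_{xy}=h_{vx}(u_{xy}),\qquad h_v(u)=\max\Big\{\|\omega\|_2,\ \frac1{2\sqrt\kappa}\sum_x\omega_{x,P_v(x)}\Big\}.\tag{14}
$$
Let $h$ be the norm at the root, and let $\rho=(q/(4\kappa))^{r/2}$. Define $\mathcal K$ by $h_{\mathcal K}=h/\rho$.

**Validity.** Each of the following facts follows by induction from the leaves.

- Cauchy–Schwarz gives $h_v(u)\le\sqrt{q/(4\kappa)}\,\|\omega\|_2$. Hence $h(u)\le\rho\|u\|_2$, and $\mathcal K$ lies in the unit ball.
- The second term of (14) gives $h(u)/\rho\ge q^{-r/2}\|u_S\|_1$. Hence $\mathcal K$ contains the cube required by Lemma 10.
- We have $h_v(u)^2\le\sum_{x,y}\omega_{xy}^2+q\sum_x\omega_{x,P_v(x)}^2$. So the trace of a dominating positive diagonal form grows by a factor of at most $2q^2$ per level. For $h_{\mathcal K}$ it is at most $(2q^2)^r/\rho^2=(8\kappa q)^r$.

Lemma 10 therefore applies with $N=2(8\kappa q)^r$ and $\alpha=(1+\varepsilon)q^{-r/2}$. For large $a$, the label budget of Theorem 8 satisfies
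$$
m=O(N^{1+1/r-\gamma})=o(q^{r+1}/\kappa).\tag{15}
$$

**The family is explicit.** The description contains, for each internal node $v$, a circuit of size $\operatorname{poly}(\kappa)$ that accepts $P_v$ and no other polynomial. We call this circuit the *test* of $v$.

To evaluate (14), first compute $\omega$ recursively. If $\omega=0$, return zero. Otherwise list-decode the weights $w_{xy}=\lfloor q\omega_{xy}/\|\omega\|_2\rfloor$ and test each listed polynomial. If the second term of (14) is at least the first, then
$$
\sum_xw_{x,P_v(x)}>q(2\sqrt\kappa-1)\ge\sqrt\kappa\,\|w\|_2,
$$
so $P_v$ is on the list. Thus we either recover $P_v$ or learn that the first term is the maximum.

To obtain a maximizer, multiply the recursive maximizer for block $(x,y)$ by $\omega_{xy}/\|\omega\|_2$ if the first term is the maximum, and by $\mathbf 1\{y=P_v(x)\}/(2\sqrt\kappa)$ otherwise. By (14), the resulting linear functional is bounded by $h_v$ and equals it at $u$. There are $O(d)$ recursive calls, and rounding errors grow by a polynomial factor at each of the $r$ levels. So linear optimization takes polynomial time.

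**Proof of Theorem 8(a).** Take a uniquely satisfiable formula of size $\kappa$. Let the root polynomial $P$ have the satisfying assignment, padded with zeros, as its coefficient vector. The formula supplies the test, and $S$ is the graph of $P$.

The algorithm chooses its only batch $Y$ without any labels, so we can generate $Y$ from the formula. By Lemma 10, $|Y\cap S|>q/16$ with probability at least $0.9-16/q$. By (15), $\sqrt{\kappa|Y|}\le q/16$ for large $\kappa$. List-decoding the indicator of $Y$ then recovers $P$, and so $\mathsf{NP}=\mathsf{RP}$. $\square$

**Proof of Corollary 9.** Use the same instances with a fixed $\varepsilon$, and consider an enclosing ellipsoid. Averaging its defining inequality over the points $\varepsilon s/\sqrt q$ gives $\sum_{i\in S}Q_{ii}\le q/\varepsilon^2$. Hence $Y=\{i:Q_{ii}\le2/\varepsilon^2\}$ contains at least half of $S$.

Since $[(I+\lambda Q)^{-1}]_{ii}\ge1/(1+\lambda Q_{ii})$, we have $|Y|\le(1+1/\varepsilon)d_\lambda(I_d;Q)$. The stated approximation would give $|Y|=O(\kappa q^{2-2\gamma})=o(q^2/\kappa)$ for large $a$. List-decoding the indicator of $Y$ again recovers $P$. $\square$

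**Proof of Theorem 8(b).** Let $f$ be an injective one-way function. Independently at each internal node, draw a uniform secret $w_v\in\mathbb F_2^\kappa$ and a uniform $\mathbb F_2$-linear map $H_v$ from $\mathbb F_2^\kappa$ to the polynomials of degree at most $\kappa$. Set $P_v=H_vw_v$ and publish $(f(w_v),H_v)$. The test for a candidate $P$ solves $H_vw=P$ and checks that $f(w)=f(w_v)$. It is correct whenever $H_v$ is injective, which fails with probability at most $2^\kappa q^{-\kappa-1}$.

For fixed $x$, the map $w\mapsto(H_vw)(x)$ is a uniform linear map to $\log_2q=O(\log\kappa)$ bits. Given this map, the rest of $H_v$ can be sampled without $w_v$. By [19], each single value $P_v(x)$ is therefore indistinguishable from uniform, given the data published at $v$.

Set $\delta=1/(192r)$. By (15), we may assume $m\le\delta^2q^{r+1}$. Call a node at depth $t$ *clean* if the first $t$ batches contain no address of a leaf in its subtree. Let $\pi_t$ be the expected fraction of nodes at depth $t$ that are not clean. Then $\pi_0=0$, and $\pi_r$ is the expected fraction of $S$ that is queried. We show that $\pi_t\le\pi_{t-1}+3\delta$.

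Fix a node $v$ at depth $t-1$. Its *region* consists of the rows whose first $t-1$ coordinate pairs agree with the addresses below $v$. Call $v$ *crowded* if batch $t$ has more than $\delta q^{r-t+2}$ rows in its region. The $q^{t-1}$ regions at this depth are disjoint, so at most a $\delta$ fraction of these nodes are crowded.

Consider a modified run, with the same coins, in which the labels at all addresses below $v$ are replaced by zero. Let $Y_v$ be the part of its $t$-th batch in the region of $v$. If this part has more than $\delta q^{r-t+2}$ rows, set $Y_v=\emptyset$ instead. The set $Y_v$ can be generated in polynomial time from the public data and the secrets outside the subtree of $v$. If $v$ is clean and not crowded in the real run, then $Y_v$ is exactly the part of the real $t$-th batch in the region.

Each leaf below $v$ has $q^{r-t+1}$ *candidate* rows in the region, one for each choice of $y_t,\dots,y_r$. These candidate sets partition the region. Fix a leaf, and replace the true values $y_t,\dots,y_r$ in its address by independent uniform values, one at a time. Each replacement changes the probability that the row lies in $Y_v$ by a negligible amount. Otherwise, by sampling all the other secrets and generating $Y_v$, we could distinguish one polynomial value on this path from uniform. Summing over the polynomially many leaves below $v$ gives
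$$
\mathbb E|Y_v\cap S|\le q^{-(r-t+1)}\,\mathbb E|Y_v|+o(1)\le\delta q+o(1).
$$

If $v$ is clean and not crowded, at most $|Y_v\cap S|$ of its $q$ children fail to be clean. Hence $\pi_t\le\pi_{t-1}+\delta+\delta+o(1)\le\pi_{t-1}+3\delta$ for large $\kappa$, and so $\pi_r\le1/64$.

By Markov's inequality, the algorithm queries more than $|S|/16$ rows of $S$ with probability at most $1/4$. By Lemma 10, it succeeds with probability at most $1/4+o(1)$. All the tests are correct with probability $1-o(1)$, so the algorithm fails to reach success probability $0.9$ on some valid instance from the family. $\square$
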